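# How Far the Lagrangian Method Extends to Maximin Q-Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Lagrangian duality for the *maximin* formulation of the Bellman equation, whose solutions are known to be optimal Q-functions. The paper shows that strong duality fails for this formulation, and determines how much of it is recovered when the multipliers may adapt to the Q-function. With $n$ states and horizon $H$, multipliers that have degree $d$ in the Q-values and couple the greedy actions of $\ell<H$ time steps leave a worst-case duality gap of
$$\Theta\Big(\min\Big\{1,\ \frac{H\ln^2(n/H)}{\ell\,d^2}\Big\}\Big).$$
On suitable instances, no-regret primal-dual methods produce nearly worst policies. The paper then constructs an $n$-state discounted task of value $0$ for which the Lasserre hierarchy needs degree about $n/4$ to certify that the maximin value is below $0.99$. For the mirrored minimax formulation, constant multipliers are exact.

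## 1. Introduction

The Bellman equation can be relaxed to an inequality in two directions. One may look for the smallest Q-function with $Q\ge\mathcal BQ$, or for the largest one with $Q\le\mathcal BQ$. Huang (2022) related both problems to a single Lagrangian function, and called their solutions *minimax* and *maximin* Q-functions.

That paper proved one good property for each side. The minimax problem has strong duality, but the greedy policy of a solution can be sub-optimal. A solution of the maximin problem always has an optimal greedy policy. The paper therefore proposed the maximin problem as a direction in which to develop the Lagrangian method. The natural goal is to obtain both properties at once. We determine the price of doing so.

We begin with ordinary multipliers (Section 3). The dual value of the maximin problem is infinite. If the Q-values are confined to $[0,1]$, it is the value of a Bellman equation in which the maximum over actions has become a capped *sum*.

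The usual remedy for a duality gap is to let the multipliers depend on the primal variables. Our main contribution is to find the worst-case gap of such multipliers, up to absolute constants, jointly in the horizon, the number of states, and two measures of adaptivity (Section 4). For deterministic tasks and polynomial multipliers of total degree $k$, the gap decays as $k^{-3}$. The lower bound holds even if the inner maximization over $Q$ is solved exactly. It also affects the policies that primal-dual methods produce, so dualization loses the guarantee that made the maximin problem attractive.

Lastly, we show that for long horizons the required degree is linear in the number of states (Section 5). This is the largest possible order, since degree $n$ suffices to enumerate all policies.

## 2. Problem Formulation

We use the finite **Episodic Learning Processes** (ELPs) of Huang (2022). An ELP is a finite Markov decision process $(\mathcal S,\mathcal A,P,R,\rho)$ with a set $\mathcal S_\bot$ of terminal states. Every policy reaches $\mathcal S_\bot$ in finite expected time, and a terminal state resets the process to the initial distribution $\rho$. We assume that $\rho$ is supported on the non-terminal states, and let $n$ be their number. Rewards lie in $[0,1]$ at terminal states and are zero elsewhere. The expected reward of an episode under $\pi$ is $J(\pi)$, and $J^*=\max_\pi J(\pi)$.

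For a Q-function, put $V(s)=\max_aQ(s,a)$. Let $\bar V$ equal $V$ on non-terminal states and $R$ on terminal states. The Bellman operator and the **residuals** are
$$\mathcal BQ(s,a)=\sum_{s'}P(s'|s,a)\,\bar V(s'),\qquad g_{s,a}=\mathcal BQ(s,a)-Q(s,a).$$
Fix any conjugate policy, and let $\tau$ be the law of the terminal state-action pair under it. The **maximin problem** is
$$\max_Q\ f(Q)=\sum_{s,a}\tau(s,a)Q(s,a)\qquad\text{s.t.}\quad g_{s,a}\ge0\quad\forall(s,a).\tag{1}$$
Its value is $J^*$, attained at the fixed point $Q^*$ of $\mathcal B$ (Huang, 2022, Section 5).

A **configuration** is a pair $\omega=(Q,x)$, where $Q\in[0,1]^{\mathcal S\times\mathcal A}$ and $x$ is a deterministic $Q$-greedy policy. We write $x(s)$ for its action and $x(s,a)\in\{0,1\}$ for the indicators. Let $\Omega$ be the set of configurations. A **multiplier rule** $\lambda$ consists of one function $\lambda_{s,a}:\Omega\to[0,\infty)$ for each pair. The Lagrangian, and the **duality gap** of a class $\Lambda$ of rules, are
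$$\mathcal L(\omega,\lambda)=f(Q)+\sum_{s,a}\lambda_{s,a}(\omega)\,g_{s,a},\qquad \Delta(\Lambda)=\inf_{\lambda\in\Lambda}\ \sup_{\omega\in\Omega}\ \mathcal L(\omega,\lambda)-J^*.$$
Taking $Q=Q^*$ shows $\Delta\ge0$, and taking $\lambda=0$ shows $\Delta\le1$.

An ELP is **layered** with horizon $H$ if its non-terminal states are split into layers $1,\dots,H$, some possibly empty, such that $\rho$ is supported on layer $1$ and layer $t$ leads only to layer $t+1$ or to $\mathcal S_\bot$. The terminal states form layer $0$. An ELP is **deterministic** if every non-terminal state-action pair has a single successor.

**Definition.** $\Lambda_k$ is the class of rules in which each $\lambda_{s,a}$ is a polynomial of **total degree** at most $k$ in the entries of $Q$, $V$ and $x$.

In a layered ELP, $\Lambda_{\ell,d}$ is the class of rules of **order** $\ell$ and **degree** $d$. Here each $\lambda_{s,a}$ is a sum of terms $c(x)M(Q,V)$, where $M$ is a monomial of degree at most $d$, and $c$ is any function of the actions of $x$ in the layer of $s$ and in at most $\ell-1$ other layers. These layers may vary from term to term, and only the sum must be nonnegative.

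Order $\ell$ permits $\ell$-step rollouts of the greedy policy. Note that $\Lambda_k\subseteq\Lambda_{k+1,k}$, and that $\Lambda_0$ consists of the ordinary, constant multipliers.

Some restriction on the rules is needed for the question to have content. Let $\lambda^x_{s,a}$ equal $\tau(s,a)$ at terminal states, and the expected number of visits to $(s,a)$ in an episode of $x$ at other states. The following is essentially Huang's dual form of the Lagrangian, evaluated at the greedy policy.

**Proposition 1.** *$\mathcal L(\omega,\lambda^x)=J(x)$ for every $\omega=(Q,x)$. Hence $\Delta(\Lambda_n)=0$. In a layered ELP, also $\Delta(\Lambda_H)=\Delta(\Lambda_{H,0})=0$.*

See Appendix A for the proof. This rule closes the gap by turning the Lagrangian into the objective of policy search. We ask whether a simpler rule can do the same.

## 3. The Dual of the Maximin Problem

Let $\hat{\mathcal B}$ be the operator obtained from $\mathcal B$ by replacing $\max_aQ(s',a)$ with $\min\{1,\sum_aQ(s',a)\}$.

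**Proposition 2.** *In any finite ELP with at least two actions:*

1. *For every constant $\lambda\ge0$, the Lagrangian is unbounded above over all real Q-functions.*
2. *$J^*+\Delta(\Lambda_0)=f(\hat Q)$, where $\hat Q$ is the greatest fixed point of $\hat{\mathcal B}$ in $[0,1]^{\mathcal S\times\mathcal A}$.*

*Proof idea:* The Lagrangian is convex in $Q$, so maximizing it only sees the concave envelope of $\max$. On the unit cube this envelope is the capped sum. See Appendix A. ∎

In a deterministic layered ELP, unrolling $\hat{\mathcal B}$ gives
$$J^*+\Delta(\Lambda_0)=\mathbf E_{s\sim\rho}\min\Big\{1,\ \sum\nolimits_{\text{action sequences from }s\text{ to }\mathcal S_\bot}\text{final reward}\Big\}.$$
For machine translation, the dual thus adds up the scores of all candidate translations instead of selecting the best one.

## 4. A Tight Rate for Adaptive Multipliers

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds. Let $n\ge2H$, $1\le\ell<H$ and $d\ge1$, and put*
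$$\Psi=\frac{H\ln^2(n/H)}{\ell\,d^2}.$$

1. *Every layered ELP with horizon $H$ and at most $n$ non-terminal states has $\Delta(\Lambda_{\ell,d})\le\min\{1,18\Psi\}$.*
2. *Some such ELP, deterministic and with $\lfloor n/H\rfloor$ actions, has $\Delta(\Lambda_{\ell,d})\ge c\min\{1,\Psi\}$.*
3. *If $\varepsilon\in(0,1)$ and $\min\{H/\ell,\Psi\}\ge C\varepsilon^{-3}$, this ELP can be chosen with $J^*\le\varepsilon$ and $J^*+\Delta(\Lambda_{\ell,d})\ge1-\varepsilon$.*

Together with Proposition 1, this covers every order $\ell$.

*Proof idea:* For the upper bound, cut the episode into segments of $\ell$ steps, and weight the residual of each segment by a Chebyshev-type polynomial. Each segment can then hide a violation of only about $\ln^2(n/H)/d^2$.

For the lower bound, chain together blocks in which $w\approx n/H$ parallel paths are permuted for $\ell$ steps and then merge. A rule of order $\ell$ cannot tell which of two tied paths the greedy policy uses. So we inflate the values of the used path and of one decoy equally. The Lagrangian charges for this violation, but it also pays for slack on unused paths, and a polynomial that is large at the violation must be fairly large at some slack. There are two violating paths and about $w$ slack ones, which produces the logarithm. See Appendix B for the complete proof. ∎

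The hard configurations contain ties, but the bound does not depend on how ties are broken. Indeed, $(1-t)Q+tx$ has $x$ as its only greedy policy, and the Lagrangian is continuous as $t\to0$.

**Corollary 4.** *Let $n\ge2H$ and $1\le k\le H-2$. Over deterministic layered ELPs with horizon $H$ and at most $n$ non-terminal states,*
$$\sup\Delta(\Lambda_k)=\Theta\Big(\min\Big\{1,\ \frac{H\ln^2(n/H)}{k^3}\Big\}\Big).$$

The total degree needed to push the gap below a small constant is therefore $\Theta\big(\min\{H,(H\ln^2(n/H))^{1/3}\}\big)$. It is already $\Omega(n^{1/3})$ for tasks with two actions. For stochastic transitions the lower bound still applies, but our upper bound in terms of total degree has $k^2$ in place of $k^3$. We leave that exponent open.

The gap also misleads algorithms about which policy is good.

**Corollary 5.** *Let $\ell,d\ge1$ and $0<\varepsilon<1/4$. There is a deterministic layered ELP with two actions, $O(\ell d^2\varepsilon^{-3})$ states and $J^*=1-\sqrt\varepsilon$, and a rule $\lambda^\circ\in\Lambda_{1,0}$, with the following property. Let $(\omega_i,\lambda_i)_{i\le N}$ be any sequence with $\omega_i=(Q_i,x_i)$ and $\lambda_i\in\Lambda_{\ell,d}$. Suppose the maximizer of $\mathcal L$ has average regret at most $\varepsilon$ against every fixed configuration, and the minimizer has average regret at most $\varepsilon$ against $\lambda^\circ$. Then*
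$$\frac1N\sum_iJ(x_i)\le4\sqrt\varepsilon .$$

The hypothesis eventually holds, for example, when exact best responses in $\omega$ are paired with online gradient descent on a compact convex set of rules containing $\lambda^\circ$. Both corollaries are proved in Appendix B.6.

## 5. Minimax Certificates vs Maximin Certificates

The minimax problem becomes a linear program once $V=\max_aQ$ is relaxed to $V\ge Q$. Its bound $f\ge J^*$ therefore has a certificate with constant multipliers. We now consider certificates for the mirrored bound $f\le J^*$.

The set $\Omega$ is described by the constraints
$$x^2=x,\qquad \textstyle\sum_ax(s,a)=1,\qquad 0\le Q(s,a)\le V(s)\le1,\qquad V(s)\le Q(s,a)+1-x(s,a),$$
and the residuals are affine in $(Q,V)$. In the hierarchies of Sherali and Adams (1990) and Lasserre (2001), a degree-$k$ certificate of $f\le\beta$ is an identity
$$\beta-f=p+\sum_{s,a}\lambda_{s,a}\,g_{s,a},$$
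with $\lambda\in\Lambda_k$ and $p\ge0$ on $\Omega$. It forces $\beta\ge J^*+\Delta(\Lambda_k)$, so the lower bounds of Section 4 apply to these hierarchies. Certificates of Schmüdgen or Krivine–Stengle type also use products of residuals. The next theorem covers these as well.

Let $\mathcal K_{n,\eta}$ be the ELP with non-terminal states $1,\dots,n$, actions $1,\dots,n$, and initial state $1$. Action $a$ moves to state $a$ with probability $1-\eta$, and otherwise to a single terminal state of reward $0$. This is the complete graph with discount factor $1-\eta$, and $J^*=0$.

**Theorem 6.** *Let $k\ge1$, $n\ge4k+2$, $\varepsilon\in(0,1)$ and $\eta=\varepsilon2^{-n^4}$. For each nonempty set $I$ of at most $k$ state-action pairs of $\mathcal K_{n,\eta}$, let $\lambda_I$ be a polynomial of total degree at most $k$ that is nonnegative on $\Omega$. Then*
$$\sup_{\Omega}\Big[f+\sum_I\lambda_I\prod_{(s,a)\in I}g_{s,a}\Big]\ge1-\varepsilon.\tag{2}$$
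*In particular $\Delta(\Lambda_k)\ge1-\varepsilon$, whereas $\Delta(\Lambda_n)=0$.*

*Proof idea:* Without discounting, a constraint is forced to be tight only if it lies on a cycle of the greedy policy. A low-degree multiplier cannot confine itself to such configurations, because a long cycle can be rerouted in $k+1$ independent ways. So a large multiplier earns a large payment for slack somewhere, while a small one cannot charge for the slight discount. See Appendix C. ∎

Even powers of residuals, factors $1-g_{s,a}$, and the constraints of $\Omega$ can all be absorbed into $\lambda_I$. Hence none of the four hierarchies certifies a bound below $1-\varepsilon$ at degree $\lfloor(n-2)/4\rfloor$. For fixed rational $\varepsilon$, the instance has polynomial bit size, although its expected episode length is exponential.

These results concern relaxations of (1), and not the complexity of solving a tabular task. They do not cover the equality formulation $Q=\mathcal BQ$, or exact penalty methods, which move the difficulty into the inner maximization.

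## 6. Related works

The closest work is Huang (2022), which introduced problem (1) and proved the optimality of its solutions, but did not analyze its duality gap. We know of no earlier bound on that gap. Most variational approaches work on the convex side (de Farias and Van Roy, 2003; Lu et al., 2021; Yang et al., 2026). The multi-step residuals in our upper bound are borrowed from that literature (Wang et al., 2015; Dai et al., 2018). Petrik and Zilberstein (2010) and Lee and Yang (2026) study nonconvex formulations based on minimizing the Bellman residual.

Polynomial multipliers and their relation to convex hierarchies appear in Kim et al. (2005) and Lasserre (2013). Cifuentes et al. (2024) quantify a related hierarchy for packing and covering problems. The envelope argument behind Proposition 2 goes back to Falk (1969).

Our lower bounds draw on proof complexity. Chebyshev extrapolation was used for degree lower bounds by Stengle (1996). The closest argument is that of Potechin (2020) for the ordering principle, where a true distribution hides a violated inequality from low-degree squares. Göös et al. (2022) chain small gains along an acyclic graph to bound Sherali–Adams coefficients. Grigoriev (2001) proved linear sum-of-squares degree bounds for parity, and the cube inequality in Appendix C rests on the degree of parity (Minsky and Papert, 1969). These works treat other constraint systems, and our proofs do not invoke their theorems.

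## A. Proofs of the Basic Identities (Sections 2 and 3)

### A.1 Proof of Proposition 1

At a terminal pair, $g_{s,a}=\mathbf E_\rho V(S_1)-Q(s,a)$. So $f$ and the terminal terms of the Lagrangian sum to $\mathbf E_\rho V(S_1)$.

Along an episode of $x$ with termination time $T$, we have $Q(S_t,A_t)=V(S_t)$. For $t<T$ this gives
$$g_{S_t,A_t}=\mathbf E[\bar V(S_{t+1})\mid S_t]-V(S_t).\tag{3}$$
These terms are bounded and $\mathbf ET<\infty$, so their sum telescopes in expectation to $J(x)-\mathbf E_\rho V(S_1)$. This proves the identity.

Any function of the actions at $n$ states is a polynomial of degree at most $n$ in the indicators. In a layered ELP, $\lambda^x_{s,a}$ at a non-terminal pair is a weighted sum, over paths, of products of at most $H$ indicators from layers $1,\dots,H$. ∎

### A.2 Proof of Proposition 2

(1) The Q-value of a terminal pair enters $\mathcal L$ linearly, with coefficient $\tau(s,a)-\lambda_{s,a}$. If one of these coefficients is nonzero, we are done. Otherwise, pick $s$ with $\rho(s)>0$. The coefficient of $V(s)$ in $\mathcal L$ is then at least $\rho(s)$. Let $Q$ equal $t>0$ at one pair $(s,a)$ and $0$ elsewhere. Then $\mathcal L(Q)+\mathcal L(-Q)\ge2\mathcal L(0)+\rho(s)t$, which is unbounded.

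(2) Let $\hat{\mathcal L}$ be the Lagrangian with $\hat{\mathcal B}$ in place of $\mathcal B$. Then $\hat{\mathcal L}\ge\mathcal L$ on the cube. Conversely, given $Q$, lay consecutive arcs of lengths $Q(s,a)$, $a\in\mathcal A$, around a circle of length $1$, separately for each $s$. Let $Q'(s,a)$ indicate whether a uniform point lies in arc $a$. Then
$$\mathbf EQ'=Q,\qquad \mathbf E\max_aQ'(s,a)=\min\Big\{1,\sum_aQ(s,a)\Big\},$$
so $\mathbf E\mathcal L(Q',\lambda)=\hat{\mathcal L}(Q,\lambda)$. Thus the two Lagrangians have the same maximum over the cube.

The function $\hat{\mathcal L}$ is continuous, concave in $Q$ and affine in $\lambda$. By Sion's minimax theorem, the dual value is the maximum of $f$ over the points of the cube with $Q\le\hat{\mathcal B}Q$. Since $\hat{\mathcal B}$ is a monotone self-map of the cube, the Knaster–Tarski theorem shows that the greatest such point is $\hat Q$. ∎

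## B. Proofs of the Tight Rate (Section 4)

Let $T_d$ be the Chebyshev polynomial, and put
$$\varphi_d(t)=\frac{1-T_d(1-2t)}{2d^2t}.$$
This is a polynomial of degree $d-1$. Since $T_d'(1)=d^2$ and $|T_d|\le1$ on $[-1,1]$,
$$\varphi_d(0)=1,\qquad 0\le\varphi_d(t)\le\frac1{d^2t}\quad(0<t\le1).\tag{4}$$
Since $T_d$ is convex on $[1,\infty)$, the function $\varphi_d$ is nonincreasing on $(-\infty,0]$.

### B.1 Proof of Theorem 3 (1)

Put $w=n/H\ge2$. If $d<2\ln w$, then $18\Psi>1$ and there is nothing to prove. Otherwise, set
$$\eta=\sinh^2\!\big(\operatorname{arsinh}(\sqrt w)/d\big),\qquad p(t)=\frac{d^2\eta}{w}\,\varphi_d(t).$$
We have $\operatorname{arsinh}\sqrt w\le2\ln w\le d$, and $\sinh u\le1.18u$ on $[0,1]$. Hence $\eta\le6\ln^2w/d^2$.

The identity $T_d(\cosh u)=\cosh du$ gives $T_d(1+2\eta)=1+2w$, so $p(-\eta)=1$. Thus $p\ge0$ on $[-1,1]$, $p\ge1$ on $(-\infty,-\eta]$, and $tp(t)\le\eta/w$ on $[0,1]$. Considering the cases $t\ge0$, $-\eta\le t<0$ and $t<-\eta$ gives
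$$(p(t)-q)\,t\le\eta/w+q\eta\qquad\text{for all }t\in[-1,1],\ q\in[0,1].\tag{5}$$

Choose $j\in\{1,\dots,\ell\}$ so that the layers $j,j+\ell,j+2\ell,\dots$ contain at most $n/\ell$ states in total. Call these states checkpoints. For a checkpoint $s$, let $q_s$ be the probability that $x$ visits $s$. There are at most $2H/\ell$ checkpoint layers, so $\sum_sq_s\le2H/\ell$.

Run $x$ from $s$ for $\ell$ steps, stopping early at a terminal state. Let $\nu_s(s',a')$ be the probability that the non-terminal pair $(s',a')$ is played in this run. Put
$$G_s=\sum_{s',a'}\nu_s(s',a')\,g_{s',a'}.$$
By (3), $G_s$ is the expected value of $\bar V$ at the end of the run, minus $V(s)$. So $G_s\in[-1,1]$.

Define $\lambda=\lambda^x$ in the layers below $j$, including layer $0$. In the other layers, define
$$\lambda_{s',a'}=\sum_sp(G_s)\,\nu_s(s',a').$$
A nonzero term depends on $x$ only through $\ell$ consecutive layers, which include that of $s'$. Also, $G_s$ is affine in $(Q,V)$. Hence $\lambda\in\Lambda_{\ell,d}$.

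In the layers from $j$ on, the Markov property gives $\lambda^x_{s',a'}=\sum_sq_s\nu_s(s',a')$. Proposition 1 and (5) now yield
$$\mathcal L(\omega,\lambda)=J(x)+\sum_s\big(p(G_s)-q_s\big)G_s\le J^*+\frac n\ell\cdot\frac\eta w+\frac{2H}\ell\,\eta\le J^*+18\Psi.\qquad∎$$

### B.2 An extrapolation lemma

**Lemma 3.1.** *Let $d\ge1$ and $0<\alpha\le1/2$. There is a finitely supported random variable $Z\in[\alpha,1]$ with $\mathbf EZ\le2\alpha$ such that*
$$F(0)\le e^{3+3d\sqrt\alpha}\,\mathbf EF(Z)$$
*for every polynomial $F$ of degree at most $d$ that is nonnegative on $[0,1]$.*

*Proof.* Let $d'=\lceil\alpha^{-1/2}\rceil$ and $D=d+d'-1\le d+\alpha^{-1/2}$. Let $t_0<\dots<t_D$ be the points of $[\alpha,1]$ at which $T_D\big(\frac{1+\alpha-2t}{1-\alpha}\big)$ alternates between $1$ and $-1$. Lagrange interpolation gives numbers $c_j$ such that $p(0)=\sum_jc_jp(t_j)$ whenever $\deg p\le D$.

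Since $0<t_0$, the $c_j$ alternate in sign. Interpolating the Chebyshev polynomial above therefore gives
$$K:=\sum_j|c_j|=T_D\Big(\frac{1+\alpha}{1-\alpha}\Big)\le\cosh\big(D\sqrt{8\alpha}\big)\le e^{3+3d\sqrt\alpha},$$
where we used $\frac{1+\alpha}{1-\alpha}\le1+4\alpha\le\cosh\sqrt{8\alpha}$. Interpolating $F\varphi_{d'}$ and using (4) gives
$$F(0)\le\sum_j|c_j|\,\frac{\alpha}{t_j}\,F(t_j).$$
Let $Z=t_j$ with probability $|c_j|\alpha/(Kt_j)$. These probabilities sum to at most $1$, and we put the remaining mass at $\alpha$. Then $F(0)\le K\,\mathbf EF(Z)$ and $\mathbf EZ\le2\alpha$. ∎

### B.3 The hard process

Fix integers $w\ge2$ and $\ell,m\ge1$, and a number $\eta>0$. The process has $w$ actions and $m$ blocks. Block $b$ consists of a **hub** $h_b$, which forms a layer by itself, followed by $\ell$ layers of $w$ states. The states of the last of these layers are the **exits** $1,\dots,w$.

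At a non-exit state, action $a$ leads to the $a$-th state of the next layer. At an exit, every action leads to $h_{b+1}$. Episodes start at $h_1$. The only terminal state is $h_{m+1}$, with reward $r=(1+\eta)^{-m}$. Thus $J^*=r$.

A **routing** of a block is a choice of actions that maps each non-exit layer injectively into the next, and takes action $1$ at the exits. Following it from a state $s$ leads to an exit $\operatorname{ex}(s)$. Each layer after the hub has exactly one state leading to each exit. We call $\operatorname{ex}(h_b)$ the **used exit**.

Suppose each block is given a routing and a vector $z\in[0,1]^w$. Write $\zeta(s)=z_{\operatorname{ex}(s)}$, using the data of the block of $s$. Let $x$ follow the routings. Put $y_{m+1}=r$, and for $b=m,\dots,1$ and $s$ in block $b$ put
$$V(s)=(1+\eta)\,y_{b+1}\,(1-\zeta(s)),\qquad y_b=V(h_b).$$
If $s$ is an exit or $a=x(s)$, let $Q(s,a)=V(s)$. Otherwise let $Q(s,a)=V(s)(1-\zeta(s'))$, where $s'$ is the successor of $(s,a)$. At the terminal state, let all Q-values equal $y_1$, and let $x$ take action $1$. We record three facts.

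- **(F1)** This is a configuration, and $f=y_1=\prod_b(1-\zeta(h_b))$. All values lie in $[0,1]$ because $r(1+\eta)^m=1$.
- **(F2)** Residuals are nonnegative except at exits. Indeed, they are $0$ at the terminal state and at routed actions of non-exit states, and $V(s')\zeta(s)$ at the other actions of those states. At exit $u$ of block $b$, the residual is $y_{b+1}((1+\eta)z_u-\eta)\ge y_{b+1}(z_u-\eta)$.
- **(F3)** Every entry of $Q$ and $V$ is affine in each single coordinate of each $z$. This uses the fact that a non-routed action at a non-exit state leads to a state with a different exit.

**Lemma 3.2.** *Fix a block and the data of all other blocks. Take a rule in $\Lambda_{\ell,d}$, and let $\lambda$ be one of its multipliers at an exit of this block. Let $F_e(z)$ be the mean of $\lambda$ over the routings with used exit $e$. Then $F_e$ is nonnegative on $[0,1]^w$, has degree at most $d$ in each coordinate, and*
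$$F_e(z)=F_{e'}(z)\quad\text{whenever }z_e=z_{e'}=0.$$

*Proof.* The first two claims follow from (F1) and (F3). It suffices to prove the last for a single term $c(x)M(Q,V)$. The block has $\ell$ non-exit layers, so $c$ ignores one of them, say layer $j$.

Let $s$ and $s'$ be the states of layer $j+1$ that lead to exits $e$ and $e'$. Compose the routing at layer $j$ with the transposition of $s$ and $s'$. This operation is an involution, and it exchanges the routings with used exit $e$ and those with used exit $e'$. It leaves $c(x)$ unchanged.

The operation only interchanges the labels $e$ and $e'$ of states in layers up to $j$. So it preserves $\zeta$, hence $V$ and $y_b$, and hence the values in all other blocks. At a state whose routed action changes, both the old and the new action lead to a state with $\zeta=0$. For such an action, the two formulas for $Q$ agree. Thus $Q$ is preserved too, and so is the term. ∎

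### B.4 A random configuration

**Lemma 3.3.** *Let $d\ge1$, $\alpha=\min\{1/2,(\ln w/(6d))^2\}$, $0<\theta\le1/2$ and $0<\eta\le\theta\alpha/4000$. The hard process has a random configuration such that, for every $\lambda\in\Lambda_{\ell,d}$,*
$$\mathbf E\,\mathcal L(\omega,\lambda)\ge1-2\theta\eta m.$$

*Proof.* Take $Z$ from Lemma 3.1, and put $K=e^{3+3d\sqrt\alpha}$. Then $K^2\le e^6w$. Independently for each block, draw the used exit $e$ uniformly and choose one of two modes.

- *Tie mode*, with probability $1-\theta$: draw $e'\ne e$ uniformly and set $z_e=z_{e'}=0$.
- *Slack mode*, with probability $\theta$: set $z_e=(\eta/\alpha)Z'$, where $Z'$ is a copy of $Z$.

All remaining coordinates of $z$ are independent copies of $Z$. Finally, draw the routing uniformly among those with used exit $e$.

We have $\mathbf Ez_e\le2\theta\eta$, so (F1) gives $\mathbf Ef\ge1-2\theta\eta m$. It remains to show that every term of the Lagrangian has nonnegative expectation. By (F2), only exits matter.

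Fix a multiplier $\lambda$ at exit $u$ of block $b$, and condition on the other blocks. This fixes $y_{b+1}\ge0$. By (F2), it suffices to prove
$$\mathbf E[\lambda\cdot(z_u-\eta)]\ge0.\tag{6}$$
For $v\ne u$, let $\Phi_v(t,t')$ be the mean of $F_v(z)$ when $z_u=t$, $z_v=t'$, and the other coordinates are independent copies of $Z$. It is nonnegative on $[0,1]^2$ and has degree at most $d$ in each variable.

The factor $z_u-\eta$ is negative only in tie mode with $u\in\{e,e'\}$, where it equals $-\eta$. Given tie mode and $(e,e')=(v,u)$, the mean of $\lambda$ is $\Phi_v(0,0)$. By Lemma 3.2, the same holds given $(e,e')=(u,v)$. So the negative contribution to (6) has magnitude at most
$$\frac{2\eta}{w(w-1)}\sum_{v\ne u}\Phi_v(0,0).\tag{7}$$

In slack mode with $e=v\ne u$, we have $z_u-\eta\ge\alpha/2$. Apply Lemma 3.1 to each variable of $(t,t')\mapsto\Phi_v(t,\eta t'/\alpha)$ in turn. The positive contribution to (6) is then at least
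$$\frac\theta w\cdot\frac\alpha2\sum_{v\ne u}\mathbf E\,\Phi_v\Big(Z,\frac\eta\alpha Z'\Big)\ \ge\ \frac{\theta\alpha}{2wK^2}\sum_{v\ne u}\Phi_v(0,0).\tag{8}$$
Now $K^2\le2e^6(w-1)$ and $8e^6<4000$, so $\theta\alpha/(2K^2)\ge2\eta/(w-1)$. Thus (8) is at least (7), which proves (6). ∎

### B.5 Proof of Theorem 3 (2) (3)

Take $w=\lfloor n/H\rfloor$ and $m=\lfloor H/(\ell+1)\rfloor$. The hard process has at most $H$ layers and $m(1+\ell w)\le n$ non-terminal states. Since $\ln w\ge\frac12\ln(n/H)$ and $m\ge H/(4\ell)$,
$$m\alpha\ge\min\{H/(8\ell),\ \Psi/576\}.$$
Write $\xi=\eta m$. Then $J^*\le1/(1+\xi)$, and Lemma 3.3 gives $J^*+\Delta(\Lambda_{\ell,d})\ge1-2\theta\xi$ whenever $\xi\le\theta m\alpha/4000$.

For (2), take $\theta=1/8$ and $\xi=\min\{1,m\alpha/32000\}$. The gap is at least $\xi/(1+\xi)-\xi/4\ge\xi/4$.

For (3), take $\theta=\varepsilon^2/2$ and $\xi=1/\varepsilon$. This choice is allowed once $m\alpha\ge8000\varepsilon^{-3}$. ∎

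### B.6 Proofs of Corollaries 4 and 5

*Corollary 4.* The lower bound follows from $\Lambda_k\subseteq\Lambda_{k+1,k}$. For the upper bound, use the rule of B.1 with $\ell=d=\lceil k/2\rceil$. In a deterministic ELP, $p(G_s)\nu_s(s',a')$ is a sum over the possible runs from $s$ that pass through $(s',a')$. Each summand is a product of at most $\ell$ indicators and $p(\bar V(s'')-V(s))$, where $s''$ is the end of the run. Its total degree is at most $\ell+d-1\le k$. The multipliers in layers below $j$ have degree less than $\ell$. ∎

With stochastic transitions, take $\ell=1$ and $d=k$ instead. The non-terminal multipliers are then $x(s,a)p(g_{s,a})$, of total degree at most $k$. This gives the $k^{-2}$ bound mentioned in Section 4.

*Corollary 5.* Take the hard process with $w=2$, $m=\lceil8000/(\alpha\varepsilon^3)\rceil$, $\theta=\varepsilon^2/2$ and $\eta=1/(\varepsilon m)$. Add a new initial state $s_0$. There, action $1$ leads to a new terminal state of reward $1-\sqrt\varepsilon$, and action $2$ leads to $h_1$.

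Extend the random configuration by $x(s_0)=2$, $Q(s_0,1)=0$ and $Q(s_0,2)=y_1$. Treat the new terminal state like the old one. The new entries are constants or copies of $y_1$, and the new residuals are nonnegative. So Lemma 3.3 holds unchanged, with the bound $1-\varepsilon$.

Let $\lambda^\circ$ equal $\tau$ at terminal pairs, $x(s_0,1)$ at $(s_0,1)$, and $0$ elsewhere. Then $\mathcal L(\omega,\lambda^\circ)$ equals $1-\sqrt\varepsilon$ if $x(s_0)=1$, and is at most $1$ otherwise.

Averaging the maximizer's regret bound over the random configuration gives $\frac1N\sum_i\mathcal L(\omega_i,\lambda_i)\ge1-2\varepsilon$. The minimizer's bound then gives $\frac1N\sum_i\mathcal L(\omega_i,\lambda^\circ)\ge1-3\varepsilon$. So at most a fraction $3\sqrt\varepsilon$ of the $x_i$ take action $1$ at $s_0$. The others earn $r\le\varepsilon$. ∎

## C. Proof of the Linear Degree Bound (Section 5)

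**Admissible configurations.** View a policy on the non-terminal states as a map $x:[n]\to[n]$. Call $(x,V)$, with $V\in[0,1]^n$, **admissible** if $x$ has exactly one cycle, this cycle has length at least $k+1$, and $V(s)\le V(x(s))$ for all $s$. Then $V$ is constant and maximal on the cycle.

Make this a configuration by setting $Q(s,a)=V(s)x(s,a)$. At the terminal state, let all Q-values equal $V(1)$, and let $x$ take action $1$. Then $f=V(1)$ and the terminal residuals vanish, so we may discard the sets $I$ that contain a terminal pair. At most $n^{2k}$ sets remain.

At a non-terminal pair, $g_{s,a}=\bar g_{s,a}-\eta V(a)$, where $\bar g_{s,a}=V(a)-Q(s,a)\in[0,1]$. Write $\bar g_I=\prod_{(s,a)\in I}\bar g_{s,a}$. Since $|g_{s,a}|\le1$, the product of the residuals in $I$ differs from $\bar g_I$ by at most $k\eta$.

Let $M$ be the maximum of $\lambda_I$ over all remaining $I$ and all admissible configurations. On admissible configurations, the bracket in (2) is at least
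$$V(1)+\sum_I\lambda_I\bar g_I-\eta kn^{2k}M.\tag{9}$$
Fix a set $I$ and an admissible configuration with $\lambda_I=M$. We will find another admissible configuration at which $\lambda_I\bar g_I$ is comparable to $M$.

**A cube inequality.** If $p$ has degree at most $k$, then $\sum_{y\in\{0,1\}^{k+1}}(-1)^{|y|}p(y)=0$. If moreover $p\ge0$ on this cube, then $p(y)\ge2^{-k}p(0)$ for some $y$ of odd weight.

Suppose we have $k+1$ modifications of $(x,V)$ that act on disjoint sets of states, such that applying any subset of them gives an admissible configuration. Each variable depends on at most one of the $k+1$ choices, so $\lambda_I$ has degree at most $k$ in these choices. Hence some nonempty subset reduces $\lambda_I$ by a factor of at most $2^k$. We call the application of such a subset a **move**.

**Rerouting the cycle.** Let $U$ be the set of states $s$ with $(s,a)\in I$ for some $a$, so that $|U|\le k$. As long as the cycle meets $U$, make one of the following moves.

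- *Insertion, if the cycle has length at most $2k+1$.* Choose distinct states $v_1,\dots,v_{k+1}$ on the cycle. Choose distinct states $u_1,\dots,u_{k+1}$ outside both the cycle and $U$, which is possible because $n\ge4k+2$. Modification $i$ inserts $u_i$ between $v_i$ and its successor, and raises $V(u_i)$ to $\max V$. Every state still leads to the enlarged cycle, and $V$ remains nondecreasing along $x$. The move lengthens the cycle and adds no state of $U$ to it.
- *Bypass, if the cycle has length at least $2k+2$.* Choose $s\in U$ on the cycle, and let $v_i$ be the state $i$ steps before $s$, for $1\le i\le k+1$. Modification $i$ redirects $v_i$ to $x(s)$. If $i$ is the largest index applied, the cycle loses exactly the $i$ states $v_{i-1},\dots,v_1,s$, all of which still lead to it. Its length remains at least $k+1$, so the result is admissible.

There are at most $k$ bypasses, each preceded by at most $k+1$ insertions. We end at an admissible $(x,V)$ whose cycle avoids $U$, with
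$$\lambda_I\ge\delta M,\qquad\delta=2^{-k^2(k+2)}.$$

**Creating slack.** Let $V'(s)=1-\operatorname{dist}(s)/n$, where $\operatorname{dist}(s)\le n-1$ is the number of steps from $s$ to the cycle. Then $(x,V')$ is admissible. At this configuration, $\bar g_{s,a}\ge1/n$ for every $(s,a)\in I$. Indeed, $\bar g_{s,a}=1/n$ if $a=x(s)$, because $s$ is off the cycle, and $\bar g_{s,a}=V'(a)$ otherwise.

For $t\in[0,1]$, the pair $(x,(1-t)V+tV')$ is admissible and has $\bar g_I\ge(t/n)^k$. Along this segment, $\lambda_I$ is a polynomial in $t$ of degree at most $k$ with values in $[0,M]$. By Markov's inequality for polynomials, its derivative is at most $2k^2M$ in absolute value. At $t=\delta/(4k^2)$ we therefore get
$$\lambda_I\bar g_I\ge\kappa M,\qquad\kappa=\frac\delta2\Big(\frac{\delta}{4k^2n}\Big)^k.\tag{10}$$

**Conclusion.** Since $n\ge4k+2$,
$$\frac{kn^{2k}}\kappa\le n^{6k}\,2^{k^2(k+1)(k+2)}\le2^{n^4}.$$
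Hence $\eta kn^{2k}\le\varepsilon\kappa$. If $\kappa M\le1$, evaluate (9) at any admissible configuration with $V\equiv1$. The result is at least $1-\varepsilon\kappa M\ge1-\varepsilon$. If $\kappa M>1$, evaluate (9) at the configuration of (10). The result is at least $(1-\varepsilon)\kappa M\ge1-\varepsilon$. This proves (2), and $\Delta(\Lambda_n)=0$ is Proposition 1. ∎
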